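# Optimal Interval-Based Targets for Learning to Defer Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the marginal sensitivity model at level $\Lambda$, the value of each action is known only to lie in a sharp interval. Li et al. (2026) train a deferral policy on a target computed from the two intervals alone, using their overlap ratio $J$ as the deferral probability. We ask what the best such target is, and how much it loses by seeing only intervals.

We first show that $J$ is an exact threshold. Deferral lowers minimax regret if and only if the expert's best-case lead over the better action exceeds $J$ times the expert's worst-case shortfall. For binary outcomes with overlapping intervals, this happens exactly when the two observed success rates sum to more than one. We then derive the optimal interval-based target in closed form. At overlap $J$, its worst-case ratio to the minimax regret is exactly $(1+\Lambda)(1+J)/(1+(2+\Lambda)J)$. The supremum, $1+\Lambda$, is the same as for never deferring. Revealing the propensity score lowers it to exactly $(1+\sqrt\Lambda)/2$. Putting each unit's observed outcome into its label cannot improve this order, whereas one explicit bit about the outcome distributions lowers the ratio to $1$.

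## Introduction

When logged decisions depend on unrecorded information, the data may not reveal which action is better. A system that learns to defer can return such cases to the expert who produced the log. The log contains no deferral labels, so a training target has to be constructed.

The CTLD framework of Li et al. (2026) constructs it from the sharp intervals $I_0,I_1$ for the two action values. Its deferral probability is
$$J=\frac{|I_0\cap I_1|}{|I_0\cup I_1|},$$
and the unit's observed outcome is deliberately left out. The regret guarantee of CTLD compares the learned policy with the policy defined by this target. It does not evaluate the target itself.

There is a reason to do so. The intervals describe the two actions, while the value of deferring is the expert's mean outcome. Two clinics can have identical intervals and very different experts. This raises a natural question: *how good can a deferral target be if it sees only the sharp intervals?*

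We measure a target by its worst-case regret, divided by the smallest worst-case regret available to someone who knows the whole observed distribution. The best ratio that can be guaranteed is the *price* of the target's information. Table 1 lists the prices.

| What the target may use | Price |
|---|---|
| Everything, but it never defers | $1+\Lambda$ |
| The intervals, even at every sensitivity level | $1+\Lambda$ |
| The intervals and the propensity score | $(1+\sqrt\Lambda)/2$ |
| These, and the unit's own action and outcome | between $\sqrt\Lambda/6$ and $(1+\sqrt\Lambda)/2$ |
| The intervals and one bit | $1$ |

*Table 1: The price of restricted information.*

The paper makes three contributions:

- We identify the role of the overlap ratio. The intervals determine how often to defer if deferral helps, and $J$ is the threshold that decides whether it helps.
- We derive the optimal target for every pair of intervals. For equal widths its ratio is at most $2$ at every $\Lambda$, while that of the CTLD decision rule can be $1+\Lambda$.
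- We prove the bounds in Table 1, extend the exact prices to any number of actions, and give a regret-transfer bound whose comparator is the minimax regret.

## Related Work

**Causal Policy Learning.** The marginal sensitivity model is due to Tan (2006). Its sharp bounds are due to Dorn and Guo (2023) and Dorn, Guo, and Kallus (2025). Kallus and Zhou (2021) and Hess et al. (2025) learn policies with worst-case guarantees under this model, and Hruza et al. (2026) study worst-case loss for categorical treatments with interval-valued means. These policies do not defer.

**Minimax Regret with Intervals.** The optimal randomization between two partially identified actions is due to Manski (2007); see also Cui (2021). Stoye (2007) treats many actions, and Mastin, Jaillet, and Chin (2014) treat combinatorial problems. Our full-information problem is a small linear program of this kind, with an extra option of known value, and we use their technique to solve it. Our subject is what happens when that value is withheld and only the sensitivity model constrains it. Ratios to an oracle's minimax risk also appear in Armstrong, Kline, and Sun (2025). We adapt the midpoint argument of Kasperski and Zieliński (2006), and our deterministic $\sqrt\Lambda$ bound uses the geometric-mean balancing of El-Yaniv et al. (2001).

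**Learning to Defer under Hidden Confounding.** Jesson et al. (2021) defer when an effect interval contains zero. Gao and Yin (2025) optimize worst-case improvement over a baseline. Ghoummaid and Shalit (2024) build classification costs from bounds and observed outcomes. Li et al. (2026) introduce the interval-based target studied here. To our knowledge, no earlier work finds the optimal interval-based target or proves a lower bound for all such targets.

## Our Method

### Problem Setup

We observe covariates $X$, the expert's action $A\in\{0,1\}$, and an integrable reward $Y=Y(A)$. A hidden variable $U$ satisfies $\{Y(0),Y(1)\}\perp\!\!\!\perp A\mid X,U$. Write $e(x)=P(A=1\mid X=x)$ and $e(x,u)=P(A=1\mid X=x,U=u)$.

**Assumption 1 (Marginal Sensitivity Model).** *For a given $\Lambda>1$, the odds of $e(x,u)$ and of $e(x)\in(0,1)$ differ by a factor of at most $\Lambda$.*

The model imposes no constraint across covariate values. We therefore fix $x$ and suppress it; pointwise guarantees then integrate over $X$. Put $e_1=e$, $e_0=1-e$ and $\tau=\Lambda/(1+\Lambda)$. Let $F_a$ be the law of $Y$ given $A=a$, which we assume is not a point mass, and let $\mu_a$ be its mean.

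Action $a$ has value $Q_a=\mathbb E[Y(a)]$, with sharp interval $I_a=[Q_a^-,Q_a^+]$ of width $w_a>0$. Deferral, written $\perp$, has the identified value
$$m=\mathbb E[Y]=e_0\mu_0+e_1\mu_1 .$$
A policy samples its decision from $p=(p_0,p_1,p_\perp)$. Its worst-case regret against the better action, and the minimax regret, are
$$R(p)=\sup\big\{\max(Q_0,Q_1)-p_0Q_0-p_1Q_1-p_\perp m\big\},\qquad R^*=\min_pR(p). \tag{1}$$
The supremum is over all causal models that satisfy Assumption 1 and produce the observed law.

**Definition 1 (Target, Ratio and Price).** *A target maps specified information about the observed law to a distribution $p$. Its ratio at a given value of that information is the supremum of $R(p)/R^*$ over the observed laws that yield this value. The price of the information is the smallest achievable ratio, maximized over its values.*

We call the action with the larger upper endpoint the *leading* action and label it $1$. If $J=0$, it has regret $R^*=0$, and we count the ratio as $1$. From now on $J>0$.

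### Optimal Target Construction

Let $M^\pm=\max_aQ_a^\pm$, so that $[M^-,M^+]$ bounds the value of the better action. Define
$$r_0=Q_1^+-Q_0^-,\quad r_1=Q_0^+-Q_1^-,\quad q=\frac{r_1}{w_1},\quad \delta=M^+-m,\quad \delta^*=\frac{M^+-M^-}{1+J}.$$
Here $r_a$ is the worst-case regret of action $a$, and $\delta$ is the expert's worst-case shortfall. Only $\delta$ is not a function of the intervals. The number $q\in(0,1]$ is the fraction of $I_1$ that lies below the top of $I_0$. When $Q_0^-\le Q_1^-$, it equals $|I_0\cap I_1|/|I_1|$.

**Two Basic Targets.** The first is Manski's coin. The second takes the leading action or defers:
$$p^{\rm coin}=\frac{(r_1,\,r_0,\,0)}{r_0+r_1},\qquad p^{\rm ov}=(0,\,1-q,\,q).$$
For $\alpha\in[0,1]$, let $p^\alpha=\alpha p^{\rm ov}+(1-\alpha)p^{\rm coin}$.

**Mixing Weight.** Suppose the values of $\delta$ compatible with the available information have infimum $\delta^-$ and supremum $\delta^+$. Set $\gamma=\delta^*/\delta^-$ and $\beta=\delta^+/\delta^*$. Our target is $p^\alpha$ with
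$$\alpha=\begin{cases}0,&\gamma\le1,\\ 1,&\gamma>1,\ \beta\le1,\\ (\gamma-1)/(\gamma+\beta-2),&\gamma,\beta>1.\end{cases} \tag{2}$$

> **Algorithm 1: Optimal interval-based target**
>
> **Input:** intervals $I_0,I_1$, level $\Lambda$, and optionally $e$ or $m$.
>
> 1. If $J=0$, return the leading action.
> 2. Form $C_a=[Q_a^+-\tau w_a,\ Q_a^+-(1-\tau)w_a]$ for $a=0,1$.
> 3. Let $S=\{m\}$ if $m$ is given, $S=e_0C_0+e_1C_1$ if only $e$ is given, and $S=\operatorname{conv}(C_0\cup C_1)$ otherwise.
> 4. Set $\delta^-=M^+-\max S$ and $\delta^+=M^+-\min S$.
> 5. **Return** $p^\alpha$ with $\alpha$ from (2).

### An Illustrative Comparison

Take the example of Li et al., $I_0=[5,15]$ and $I_1=[8,18]$, and let $\Lambda=4$. Their target is $(0.39,0.61;0.54)$, so their decision rule selects action $1$.

Here $q=0.7$ and $\delta^*=6.5$, so deferral helps exactly when $m>11.5$. The intervals allow any $m\in(7,16)$. Even with $e=1/2$, both $m=8.5$ and $m=14.5$ occur.

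| Rule | Regret, $m=8.5$ | Regret, $m=14.5$ | Ratio over all $m$ |
|---|---|---|---|
| Action 1 (CTLD) | 7 | 7 | 5 |
| Defer whenever the intervals overlap | 9.5 | 3.5 | 2.42 |
| $p^{\rm coin}$ | **4.55** | 4.55 | 3.25 |
| $p^{\rm ov}$ | 6.65 | **2.45** | 1.69 |
| Algorithm 1, intervals only ($\alpha=13/17$) | 6.16 | 2.94 | **1.53** |

*Table 2: Worst-case regrets computed from (1).*

## Theoretical Guarantees

The analysis has three parts. We first describe what the intervals reveal (Propositions 1 and 2). We then determine the optimal targets and their prices (Theorems 1 to 5). Finally, we account for estimation and training error (Theorem 6). All proofs are in the Appendix.

Let $T_a^+$ and $T_a^-$ be the means of the top and bottom $1-\tau$ fractions of $F_a$, splitting atoms if necessary. Put
$$u_a=(1-\Lambda^{-1})(T_a^+-\mu_a),\qquad d_a=(1-\Lambda^{-1})(\mu_a-T_a^-).$$
The first proposition is known (Dorn and Guo 2023; Dorn, Guo, and Kallus 2025). We include a short proof.

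**Proposition 1 (Identified Set).** *The identified set of $(Q_0,Q_1)$ is $I_0\times I_1$, where*
$$Q_a^+=\mu_a+(1-e_a)u_a,\qquad Q_a^-=\mu_a-(1-e_a)d_a .$$

**Proposition 2 (Information in the Intervals).** *Every observed law has $\mu_a\in C_a$. Conversely, any intervals of positive width, any $\mu_a\in C_a$ and any $e\in(0,1)$ arise from an observed law with bounded outcomes. These laws can be chosen so that changing $e$ leaves the sharp intervals unchanged at every sensitivity level.*

Thus the set $S$ in Algorithm 1 is exactly the closure of the set of possible expert values.

**Theorem 1 (Overlap Threshold).** *For $\alpha\in[0,1]$,*
$$R(p^\alpha)=q\,[\alpha\delta+(1-\alpha)\delta^*].$$
*Every $p$ satisfies $R(p)\ge R(p^\alpha)$ with $\alpha=\min(1,p_\perp/q)$, whatever the value of $m$. Hence $R^*=q\min(\delta,\delta^*)$. Deferral strictly lowers the minimax regret if and only if*
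$$m-M^->J\,(M^+-m). \tag{3}$$
*In that case $p^{\rm ov}$ is minimax, and every minimax distribution defers with probability $q$. Otherwise $p^{\rm coin}$ is minimax.*

Both candidates depend only on the intervals, so the truth value of (3) is the one bit in Table 1. For fixed $M^\pm$ and $m$, more overlap makes (3) harder to satisfy. The bit also has a direct description.

**Corollary 1 (When the Expert Beats a Coin).** *Let $\Delta=\mu_1-\mu_0$. Given $J>0$, condition (3) is equivalent to*
$$(d_1-\Delta)(d_0+\Delta)>(u_1+\Delta)(u_0-\Delta), \tag{4}$$
*which does not involve the propensity score. In particular:*

*(a) If $F_1$ is a translate of $F_0$, deferral helps if and only if $d_0>u_0$. It never helps if their common shape is symmetric.*

*(b) If $Y\in\{0,1\}$, deferral helps if and only if $\mu_0+\mu_1>1$.*

With Gaussian outcomes of equal variance, therefore, no amount of overlap makes deferral better than a coin in minimax regret. With binary outcomes and overlapping intervals, deferral helps when failures are rare and does not help when successes are rare.

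**Theorem 2 (Optimal Target).** *For any information that includes the intervals, the target (2) has the smallest ratio among all targets. This ratio is*
$$\Phi(\gamma,\beta)=\frac{\gamma\beta-1}{\gamma+\beta-2}$$
*if $\gamma,\beta>1$, and it is $1$ otherwise. It never exceeds $(w_0+w_1)/\min(w_0,w_1)$.*

For comparison, suppose that $w_0=w_1$ and $J<1/2$. A network that fits the CTLD target exactly then selects the leading action, whose regret is $qw_1$. Since $\delta^-=w_1/(1+\Lambda)$, its ratio is $1+\Lambda$. The ratio of Algorithm 1 is at most $2$.

Our main result evaluates the optimal ratio over all intervals.

**Theorem 3 (Exact Prices).**

*(a) Over observed laws with overlap $J$, the supremum of $\min_{p:\,p_\perp=0}R(p)/R^*$ is $(1+\Lambda)/(1+J)$.*

*(b) Over intervals with overlap $J$, the price of seeing only the intervals is*
$$\frac{(1+\Lambda)(1+J)}{1+(2+\Lambda)J}.$$
*It is the same if the target sees the intervals at every sensitivity level. Its supremum over $J$ is $1+\Lambda$.*

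*(c) For each $e\in(0,1)$, the price of seeing the intervals and $e$ is $(1+\sqrt\Lambda)/2$.*

*(d) If the target and the minimax comparator must both be deterministic, the overall prices in (b) and (c) become $1+\Lambda$ and $\sqrt\Lambda$.*

By (a), the largest relative gain from deferral decreases with the overlap. The lower bound in (b) uses extreme propensities. If $e$ is known to lie in $[\eta,1-\eta]$, then $\delta^+/\delta^-\le\Lambda(1-\eta)/\eta$, and the proof of (c) bounds the price by $\big(1+\sqrt{\Lambda(1-\eta)/\eta}\big)/2$.

One might try to close the remaining gap by putting the observed outcome back into the label. A *sample label* is a probability vector $t(I_0,I_1,e,A,Y)$. Unrestricted cross-entropy training on such labels returns their conditional mean $p=\mathbb E[t]$.

**Theorem 4 (Labels with Raw Outcomes).** *For every $e\in(0,1)$ and every sample label $t$, some observed law with propensity $e$ has $R(\mathbb E[t])/R^*\ge\sqrt\Lambda/6$.*

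So, once $e$ is used, omitting the raw outcome from a probabilistic label costs at most a constant factor in the price. Outcomes remove the loss when they are first pooled into an estimate of $m$ and then thresholded by (3). Theorem 4 does not cover cost-sensitive methods, which also pool before they decide.

For $K\ge2$ actions we use the arm-wise model of Kallus and Zhou (2021) and Gao and Yin (2025). For each $a$, the law of $Y(a)$ given $A\ne a$ has density in $[\Lambda^{-1},\Lambda]$ with respect to $F_a$.

**Theorem 5 (Many Actions).** *For every $K\ge2$, the prices of never deferring and of seeing only the intervals are both $1+\Lambda$. The price of seeing the intervals and the propensities is $(1+\sqrt\Lambda)/2$. The intervals and $\lceil\log_2K\rceil$ further bits suffice for ratio $1$.*

Finally, restore the dependence on $x$. Fix estimates of the four endpoints and of $m(x)$, and let $\varepsilon(x)$ be their largest absolute error. Let $\hat p(x)$ minimize the plug-in version of (1). Theorem 1 gives it in closed form when the estimated widths are positive and $\hat m\le\hat M^+$. For a fitted policy $\pi$, write $\mathcal E(\pi)=\mathbb E\,\mathrm{KL}(\hat p(X)\,\|\,\pi(X))$ for its excess cross-entropy. Let $D(x)$ be the length of $\operatorname{conv}(I_0\cup I_1)$.

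**Theorem 6 (Regret-Transfer Bound).** *For every policy $\pi$,*
$$\mathbb E\,R_X(\pi(X))\le\mathbb E\,R_X^*+4\,\mathbb E\,\varepsilon(X)+\sqrt{\tfrac12\,\mathbb E[D(X)^2]\;\mathcal E(\pi)} .$$

Although the target jumps at the threshold (3), the bound needs no margin condition.

## Conclusion

We determined the best deferral target that can be built from sharp intervals, and its exact cost. The intervals fix how often to defer when deferral helps, and their overlap ratio is the threshold the expert must pass. Whether the expert passes is one further bit, which the intervals do not in general reveal.

The results are theoretical, and we report no experiments. They concern regret against the best action at a specified $\Lambda$. The lower bounds are for real-valued outcomes of unknown shape. Further knowledge can narrow the range of $m$, and Theorem 2 then applies to the narrower range.

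## References

Armstrong, T. B.; Kline, P.; and Sun, L. 2025. Adapting to misspecification. *Econometrica*, 93(6).

Cui, Y. 2021. Individualized decision-making under partial identification: Three perspectives, two optimality results, and one paradox. arXiv:2110.10961.

Dorn, J.; and Guo, K. 2023. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118(544): 2645–2657.

Dorn, J.; Guo, K.; and Kallus, N. 2025. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA*, 120(549).

El-Yaniv, R.; Fiat, A.; Karp, R. M.; and Turpin, G. 2001. Optimal search and one-way trading online algorithms. *Algorithmica*, 30: 101–139.

Gao, R.; and Yin, M. 2025. Confounding-robust deferral policy learning. In *AAAI*, volume 39, 14238–14246.

Ghoummaid, M.; and Shalit, U. 2024. When to act and when to ask: Policy learning with deferral under hidden confounding. In *NeurIPS*, volume 37.

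Hess, K.; Frauen, D.; Melnychuk, V.; and Feuerriegel, S. 2025. Efficient and sharp off-policy learning under unobserved confounding. arXiv:2502.13022.

Hruza, J.; Morzywołek, P.; Zeitler, J.; Bhatt, S.; et al. 2026. Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853.

Jesson, A.; Mindermann, S.; Gal, Y.; and Shalit, U. 2021. Quantifying ignorance in individual-level causal-effect estimates under hidden confounding. In *ICML*, 4829–4838.

Kallus, N.; and Zhou, A. 2021. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 67(5): 2870–2890.

Kasperski, A.; and Zieliński, P. 2006. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97(5): 177–180.

Li, Y.; Liu, L.; Wang, X.; Mao, Z.; Wu, J.; and Bao, W. 2026. A causal target for learning to defer under hidden confounding. In *AAAI*.

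Manski, C. F. 2007. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 139(1): 105–115.

Mastin, A.; Jaillet, P.; and Chin, S. 2014. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.

Stoye, J. 2007. Minimax regret treatment choice with incomplete data and many treatments. *Econometric Theory*, 23(1): 190–199.

Tan, Z. 2006. A distributional approach for causal inference using propensity scores. *JASA*, 101(476): 1619–1637.

## Appendix: Proofs

### Proof of Proposition 1

By Bayes' rule, the laws of $U$ given $A=0$ and given $A=1$ have density ratio in $[\Lambda^{-1},\Lambda]$. By conditional independence, the law of $Y(a)$ given $A=1-a$ is therefore $W_aF_a$ for a density $W_a$ with values in $[\Lambda^{-1},\Lambda]$.

Conversely, fix any such $W_0,W_1$. Let $U\in\{0,1\}$ satisfy $P(U=A\mid A)=\tau$, so that Assumption 1 holds. Given $U$, draw the potential outcomes independently of each other and of $A$, with
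$$Y(a)\mid U=a\ \sim\ \frac{\Lambda-W_a}{\Lambda-1}F_a,\qquad Y(a)\mid U=1-a\ \sim\ \frac{\Lambda W_a-1}{\Lambda-1}F_a .$$
Both are probability laws. Mixing them with weights $(\tau,1-\tau)$ gives $F_a$, and with weights $(1-\tau,\tau)$ gives $W_aF_a$. So every pair $(W_0,W_1)$ occurs.

The mean of $W_aF_a$ is largest when $W_a=\Lambda$ on the top $1-\tau$ fraction and $W_a=\Lambda^{-1}$ elsewhere. That mean is $\mu_a+u_a$. Likewise the smallest mean is $\mu_a-d_a$, and convexity gives all values between. The claim follows from $Q_a=e_a\mu_a+(1-e_a)\int yW_a\,dF_a$. ∎

### Proof of Proposition 2

If $W$ is a density with values in $[\Lambda^{-1},\Lambda]$, so is $1-(W-1)/\Lambda$. Hence $d_a\ge u_a/\Lambda$ and $u_a\ge d_a/\Lambda$. It follows that
$$\frac{Q_a^+-\mu_a}{w_a}=\frac{u_a}{u_a+d_a}\in[1-\tau,\tau],$$
which says that $\mu_a\in C_a$.

Conversely, put $t_a=(\mu_a-Q_a^-)/w_a\in[1-\tau,\tau]$. A Bernoulli$(t_a)$ variable $B_a$ has $T^+=1$ and $T^-=0$. Let $F_a$ be the law of
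$$\mu_a+\frac{w_a(B_a-t_a)}{(1-e_a)(1-\Lambda^{-1})}.$$
Proposition 1 gives the interval $I_a$. At any other sensitivity level the factor $1-e_a$ cancels in the same way, so those intervals do not depend on $e$ either. ∎

### Proof of Theorem 1

Put $g=Q_1^+-Q_0^+\ge0$. Then $w_1=g+r_1$, $r_0=g+w_0$ and $r_0+r_1=w_0+w_1$. Also
$$M^+-M^-=\min(w_1,r_0),\qquad |I_0\cup I_1|=\max(w_1,r_0),\qquad w_0+w_1=(1+J)\,|I_0\cup I_1| .$$
Therefore
$$\delta^*=\frac{w_1r_0}{r_0+r_1},\qquad q\delta^*=\frac{r_0r_1}{r_0+r_1}. \tag{5}$$
Since $\mu_a<Q_a^+$ for both actions, $\delta>0$.

By Proposition 1, the loss against action $1$ is largest at $(Q_0^-,Q_1^+)$, and the loss against action $0$ is largest at $(Q_0^+,Q_1^-)$. Thus $R=\max(\ell_1,\ell_0)$, where
$$\ell_1(p)=p_0r_0+p_\perp\delta,\qquad \ell_0(p)=p_1r_1+p_\perp(\delta-g).$$
At $p^{\rm coin}$ both equal $q\delta^*$. At $p^{\rm ov}$ both equal $q\delta$, because $(1-q)r_1=qg$. Linearity gives the formula for $R(p^\alpha)$.

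For any $p$, the identities (5) give
$$R(p)\ge\frac{r_1\ell_1(p)+r_0\ell_0(p)}{r_0+r_1}=q\delta^*+p_\perp(\delta-\delta^*).$$
If $p_\perp\le q$, the right side is $R(p^\alpha)$ with $\alpha=p_\perp/q$. If $p_\perp>q$, then $R(p)\ge\ell_1(p)\ge p_\perp\delta>q\delta=R(p^{\rm ov})$.

Minimizing over $\alpha$ gives the remaining claims, since $\delta<\delta^*$ is a rearrangement of (3). ∎

### Proof of Corollary 1

Expanding and using (5),
$$(m-Q_1^-)(m-Q_0^-)-(Q_1^+-m)(Q_0^+-m)=(w_0+w_1)(\delta^*-\delta).$$
By Proposition 1, the four factors on the left are, in order,
$$e_0(d_1-\Delta),\qquad e_1(d_0+\Delta),\qquad e_0(u_1+\Delta),\qquad e_1(u_0-\Delta).$$
Dividing by $e_0e_1$ gives (4). For translates, (4) reads $d_0^2-\Delta^2>u_0^2-\Delta^2$, which proves (a).

For binary outcomes, the constraints on $W_a$ give
$$\mu_a+u_a=\min\{\Lambda\mu_a,\ 1-(1-\mu_a)/\Lambda\},\qquad \mu_a-d_a=\max\{\mu_a/\Lambda,\ 1-\Lambda(1-\mu_a)\}.$$
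With $s=\Lambda\mu_0-\mu_1$ and $t=\Lambda(1-\mu_1)-(1-\mu_0)$, we obtain
$$d_1-\Delta=\min(s/\Lambda,\,t),\qquad u_0-\Delta=\min(s,\,t/\Lambda).$$
Both have the sign of $\min(s,t)$. Since $0<r_1=e_0(d_1-\Delta)+e_1(u_0-\Delta)$, both are positive.

For $s,t>0$, the difference $\min(s/\Lambda,t)-\min(s,t/\Lambda)$ has the sign of
$$s-t=(\Lambda-1)(\mu_0+\mu_1-1).$$
Exchanging the actions and using $r_0>0$ shows that $d_0+\Delta$ and $u_1+\Delta$ are positive, and that their difference has this same sign. Comparing the factors in (4) proves (b). ∎

### Proof of Theorem 2

The dominating mixture in Theorem 1 depends only on $p$ and the intervals. So it suffices to consider targets $p^\alpha$.

The function $[\alpha\delta+(1-\alpha)\delta^*]/\min(\delta,\delta^*)$ is continuous, nonincreasing below $\delta^*$, and nondecreasing above it. If $\gamma\le1$ or $\beta\le1$, the choice (2) makes it equal to $1$ on $[\delta^-,\delta^+]$. Otherwise its supremum is
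$$\max\{\alpha+(1-\alpha)\gamma,\ \alpha\beta+1-\alpha\}. \tag{6}$$
The first term decreases in $\alpha$ and the second increases. They agree at the value in (2), where both equal $\Phi(\gamma,\beta)$.

Taking $\alpha=1$ shows that the optimal ratio is at most $\max(1,\beta)$. Since $m\in I_0\cup I_1$, we have $\delta\le\max(w_1,r_0)$. By (5) and $r_0\ge w_0$,
$$\beta\le\frac{w_0+w_1}{\min(w_1,r_0)}\le\frac{w_0+w_1}{\min(w_0,w_1)}. \qquad ∎$$

### Proof of Theorem 3

We have $\delta=\sum_ae_a(M^+-\mu_a)$. By Proposition 2,
$$M^+-\mu_1\in[(1-\tau)w_1,\ \tau w_1],\qquad M^+-\mu_0\in[g+(1-\tau)w_0,\ g+\tau w_0]. \tag{7}$$

**Upper bounds in (a) and (b).** The lower endpoints in (7) give
$$\delta\ge(1-\tau)\min(w_1,r_0)=\frac{1+J}{1+\Lambda}\,\delta^*. \tag{8}$$
The best non-deferring regret is $q\delta^*$, so (8) gives the upper bound in (a).

Let $i=|I_0\cap I_1|=\min(r_1,w_0)$. Then $w_1r_0\ge iw_1$ and
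$$w_1r_0=(g+r_1)(g+w_0)\ge r_1w_0+g(r_1+w_0)\ge i\,(w_0+2g).$$
Since $2\tau\ge1$, the upper endpoints in (7) give
$$\delta\le\tau\max(w_1,\,w_0+2g)\le\frac{\tau w_1r_0}{i}=\frac{\tau(1+J)}{J}\,\delta^* .$$
Hence $\gamma\le\bar\gamma=(1+\Lambda)/(1+J)$ and $\beta\le\bar\beta=\tau(1+J)/J$.

The function $\Phi=1+[(\gamma-1)^{-1}+(\beta-1)^{-1}]^{-1}$ increases in both arguments. Moreover
$$\bar\gamma-1=\frac{\Lambda-J}{1+J},\qquad \bar\beta-1=\frac{\Lambda-J}{(1+\Lambda)J},\qquad\text{so}\qquad \Phi(\bar\gamma,\bar\beta)=\frac{(1+\Lambda)(1+J)}{1+(2+\Lambda)J}.$$

**Lower bounds in (a) and (b).** Take
$$I_0=[-J,0],\qquad I_1=[-1,0]. \tag{9}$$
These intervals have overlap $J$, with $q=1$ and $\delta^*=J/(1+J)$. Fix $\mu_0=-(1-\tau)J$ and $\mu_1=-\tau$, and vary $e$ as in Proposition 2. The intervals stay fixed at every level, while $\delta$ ranges over $((1-\tau)J,\ \tau)$. Thus $\gamma=\bar\gamma$ and $\beta=\bar\beta$. Theorems 1 and 2 give the matching lower bounds. The expression in (b) is below $1+\Lambda$ and tends to it as $J\to0$.

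**Part (c).** In each interval of (7), the upper endpoint is at most $\Lambda$ times the lower. For known $e$ this gives $\gamma\beta=\delta^+/\delta^-\le\Lambda$. When $\gamma,\beta>1$,
$$\Phi(\gamma,\beta)\le\frac{\gamma\beta-1}{2\sqrt{\gamma\beta}-2}=\frac{1+\sqrt{\gamma\beta}}2\le\frac{1+\sqrt\Lambda}2 .$$
For the intervals (9), put $\bar w=e+(1-e)J$. Then $\delta^-=(1-\tau)\bar w$ and $\delta^+=\tau\bar w$, so $\gamma\beta=\Lambda$ and
$$\gamma=\frac{(1+\Lambda)J}{(1+J)\,\bar w}. \tag{10}$$
This is continuous in $J$, tends to $0$ as $J\to0$, and equals $(1+\Lambda)/2\ge\sqrt\Lambda$ at $J=1$. Some $J$ therefore gives $\gamma=\beta=\sqrt\Lambda$, and the bound is attained.

**Part (d).** The better deterministic action has regret $c=\min(r_0,r_1)$, and deferral has regret $\delta$. The optimal ratio is therefore
$$\max\{1,\ \min(c/\delta^-,\ \delta^+/c)\}.$$
Since $c\le\min(w_1,r_0)$, this is at most $1+\Lambda$ by (8). For known $e$ it is at most $\sqrt{\delta^+/\delta^-}\le\sqrt\Lambda$.

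For the intervals (9), $c=J$. With $e$ unknown, $c/\delta^-=1+\Lambda$ and $\delta^+/c=\tau/J$, so small $J$ attains $1+\Lambda$. With $e$ known, choose $J$ so that $c/\delta^-=(1+\Lambda)J/\bar w=\sqrt\Lambda$. Then $\delta^+/c=\sqrt\Lambda$ as well. ∎

### Proof of Theorem 4

Ratios are at least $1$, so we may assume $\Lambda\ge5$. Put $\eta=1-\tau\le1/6$. We construct two observed laws $P$ and $P'$ with the same intervals and propensity, such that $P'\ge P/2$.

Fix an action $a$ and let $k=(1-e_a)(1-\Lambda^{-1})\in(0,1)$. Its bounds are $Q^\pm=(1-k)\mu+kT^\pm$. Let $F$ put mass $\eta$ at $-1$ and the rest at $0$. Then $(\mu,T^-,T^+)=(-\eta,-1,0)$.

Set
$$s=\frac{1-k}4,\qquad \omega=\frac{1/2-\eta}{1-s}\in\Big[\frac13,\frac23\Big].$$
Let $N$ put mass $\omega$ at $s$ and the rest at $2s-1$, and define $F'=(F+N)/2$. The top $\eta$ fraction of $F'$ lies at $s$. Its bottom $\eta$ fraction is divided equally between $-1$ and $2s-1$. So $F'$ has
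$$(\mu,T^-,T^+)=\big(s-\tfrac14-\eta,\ s-1,\ s\big).$$
In passing from $F$ to $F'$, both bounds change by $(1-k)(s-\frac14)+ks=0$. The quantity $(Q^+-\mu)/(Q^+-Q^-)$ changes from $\eta$ to $\eta+\frac14$.

For each action, apply to $F$ and $F'$ the increasing affine map that produces the interval in (9). With propensity $e$, this defines laws $P$ and $P'\ge P/2$ of $(A,Y)$. Their shortfalls are $\delta=\eta\bar w$ and $\delta'=(\eta+\frac14)\bar w$, so $\delta'/\delta=(\Lambda+5)/4$.

Let $\gamma_0=\sqrt{(\Lambda+5)/8}$, which lies in $(1,(1+\Lambda)/2]$. By (10), we can choose $J$ with $\delta^*/\delta=\gamma_0$. Then $\delta'/\delta^*=2\gamma_0$.

Let $\alpha=\mathbb E_P[t_\perp]$. Since $t_\perp\ge0$, we have $\mathbb E_{P'}[t_\perp]\ge\alpha/2$. By Theorem 1 with $q=1$, the ratio is at least $(1-\alpha)\gamma_0$ under $P$ and at least $\alpha\gamma_0$ under $P'$. One of these is at least $\gamma_0/2\ge\sqrt\Lambda/6$. ∎

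### Proof of Theorem 5

Drawing the potential outcomes independently given $A$ shows that the identified set is $\prod_aI_a$. The endpoint formulas and Proposition 2 hold with $e_a=P(A=a)$. Maximizing against each action in turn gives
$$R(p)=\max_a\,(Q_a^+-p_aw_a)-\sum_ap_aQ_a^--p_\perp m. \tag{11}$$

**Intervals only.** Let $p$ be minimax, and let $b$ maximize $\mu_a$. The function $H(Q)=\sum_ap_aQ_a+p_\perp m-Q_b$ is affine, and $H(\mu)\le0$.

If $Q$ is in the identified set, so is $Q'=\mu-(Q-\mu)/\Lambda$, because $\mu_a\in C_a$. Since $\mu=(Q+\Lambda Q')/(1+\Lambda)$,
$$H(Q)\le-\Lambda H(Q')\le\Lambda R^*.$$
Adding the regret of $p$ at $Q$ shows that action $b$ has regret at most $(1+\Lambda)R^*$. The best non-deferring distribution does at least as well, and by (11) it depends only on the intervals.

**Intervals and propensities.** By (11), $R(p;\delta)=R(p;0)+p_\perp\delta$. Evaluating the regret at the upper endpoints shows that $R(p;0)\ge0$. As before, $\delta^+\le\Lambda\delta^-$.

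Let $p^\pm$ be minimax at $\delta^\pm$, with values $R^\pm$. Then
$$R(p^+;\delta^-)\le R^+,\qquad R(p^-;\delta^+)\le\Lambda R^-.$$
If $R^-=0$, then $p^-$ has zero regret throughout. Otherwise put $\gamma=R^+/R^-\in[1,\Lambda]$ and $\beta=\Lambda/\gamma$.

By convexity in $p$, the ratio of $\alpha p^-+(1-\alpha)p^+$ at both endpoints is at most (6). With $\alpha=(\gamma-1)/(\gamma+\beta-2)$, this is at most $(1+\sqrt\Lambda)/2$. The bound extends to all of $[\delta^-,\delta^+]$, because $R(p;\delta)$ is affine in $\delta$ and $R^*$ is concave in $\delta$.

**Lower bounds.** Add to the two-action examples $K-2$ actions whose intervals lie below both of those in (9). These actions are dominated and affect (1) only through $m$. As their total propensity tends to $0$, the shortfalls converge to their two-action values, and so do the lower bounds.

**Further bits.** We exhibit at most $K$ distributions, determined by the intervals, one of which is minimax. The first is the best non-deferring distribution. If $m\le M^-$, it is minimax: moving deferral mass to an action with the largest lower endpoint does not increase (11).

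Suppose $m>M^-$, and put $p_a(z)=\max(Q_a^+-z,0)/w_a$. Any $p$ satisfies $p_a\ge p_a(z)$ for $z=\max_a(Q_a^+-p_aw_a)$. Moving the excess mass to deferral does not increase (11). It remains to minimize
$$z-m+\sum_a(m-Q_a^-)\,p_a(z)$$
over $z\in[z_0,M^+]$, where $\sum_ap_a(z_0)=1$.

This function is piecewise linear, with breakpoints at the $Q_a^+$. So a minimum occurs at $z_0$, where there is no deferral, or at some $Q_a^+$. If only one action attains $M^+$, the slope just below $M^+$ is positive because $m<M^+$, and $z=M^+$ is not a minimizer. In either case at most $K-1$ further candidates remain. ∎

### Proof of Theorem 6

Perturbing the endpoints and $m$ by at most $\varepsilon$ changes (1) by at most $2\varepsilon$, uniformly in $p$. Hence $R(\hat p)\le R^*+4\varepsilon$.

In every compatible model, $Q_0$, $Q_1$ and $m$ lie in an interval of length $D$. So $R(\pi)\le R(\hat p)+D\cdot\mathrm{TV}(\pi,\hat p)$. Take expectations over $X$ and apply the inequalities of Pinsker and Cauchy–Schwarz. ∎
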